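# Sharp moment conditions for smooth control-to-state maps of semilinear elliptic PDEs with random inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kouri and Surowiec gave conditions under which the control-to-state map of a monotone semilinear elliptic PDE with random inputs is continuously differentiable into a Bochner space. They left the Poisson–Boltzmann nonlinearity open. For their model Neumann problem, with a compact control operator into $H^1(D)^*$, we determine how far this conclusion can be improved. It holds for every nondecreasing $C^1$ nonlinearity vanishing at zero, without growth conditions. For nonlinearities of regular growth $\exp(|u|^a)$, $0<a<2$, in two dimensions, we find the sharp relation between the moments of the data, the integrability of the state and the order of differentiability. The critical growth is $\exp(|u|^{2/3})$. Up to this growth, higher derivatives need no further moments of the forcing. Beyond it, each derivative of the expected state after the first requires $(3a-2)/(2-a)$ moments in the worst case. For $a\ge2$, or in dimension at least three, bounded data guarantee no modulus of continuity for the first derivative. With an affine cost, the counterexamples also apply to the average value-at-risk and to its epi-regularization with a small parameter.

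**Mathematics Subject Classification.** 49J55, 49K20, 49K40, 35J61, 90C15.

**Keywords and phrases:** Risk-Averse Optimization, Semilinear PDEs, Poisson–Boltzmann Equation, Control-to-State Map, Trudinger Inequality

## Introduction

Gradient, Newton and trust-region methods for optimization under uncertainty are analyzed under smoothness assumptions on the reduced objective. When the random inputs are unbounded, smoothness of each scenario is not enough, because the derivatives must also be integrable. We study this issue for the problem

$$\min_{z\in Z_{\rm ad}}\ \mathcal R[\mathcal J(S(z))]+\wp(z).\tag{1}$$

Here $\mathcal R$ is a measure of risk, $\mathcal J$ is a random cost, $\wp$ is a control cost, and $u=S(z)$ solves

$$-\nabla\cdot(\kappa(\omega,x)\nabla u)+c(\omega,x)\,(u+n(u))=\mathbf B(\omega)z+\mathbf b(\omega)\quad\text{in }D\subset\mathbb R^d\tag{2}$$

with natural boundary conditions. The function $n$ is nondecreasing, and the state space is $U=H^1(D)$.

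Suppose that $\mathbf b$ and $\mathbf B$ have $s$ moments and that the reciprocal of the coercivity constant has $t$ moments. Kouri and Surowiec [10] show that $S$ is continuously differentiable into $L^\sigma(\Omega;U)$, where $1/\sigma=1/s+1/t$, under continuity and differentiability hypotheses on the superposition operator generated by the nonlinearity. Their motivating example is the planar Poisson–Boltzmann equation, $n(y)=\sinh y-y$. For that example they leave integrability and differentiability unverified [10, Sect. 4.2].

Several other works give upper bounds for derivatives. Milz and Ulbrich [11] compute a Lipschitz constant for the reduced gradient when the nonlinearity grows polynomially and the data are bounded. Harbrecht, Schmidlin and Schwab [7] bound derivatives of every order by a quantitative implicit function theorem. In $H^1$ they treat polynomials, and they use additional spatial regularity for other nonlinearities. Regularity with respect to random parameters is studied in [6] and, for the Poisson–Boltzmann equation, in [8]. In a deterministic setting, Christof [5] shows that a solution map can be differentiable although the nonlinear term is not. We know of no earlier sharp moment conditions for higher derivatives of $S$.

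The purpose of this paper is to find these conditions. We allow $\mathbf B$ to have $r\ge s$ moments and set $1/\rho=1/r+1/t$. Let $d=2$, and let $n$ grow like $\exp(|y|^a)$ with $0<a<2$, in the sense of Assumption 2.3. For $1\le q\le\sigma$ and real $m\ge1$, the condition for $S$ to be of class $C^m$ into $L^q(\Omega;U)$ is

$$\frac m\rho+\frac{\theta\,(m-1)}\sigma\le\frac1q,\qquad\text{where}\quad\theta:=\frac{\max\{3a-2,0\}}{2-a}.\tag{3}$$

Theorem 2.2 proves that (3) is sufficient. It assumes that the ratio of $\sup_x c$ to the coercivity constant has $\sigma$ moments, and that this ratio is bounded if $\theta=0$ and (3) is an equality. Theorem 4.1 constructs one instance for which (3) is necessary for all $m$ and $q$ simultaneously.

For the Poisson–Boltzmann equation we have $\theta=1$. Under the hypothesis $r=s$ of [10], condition (3) then reads

$$q\le\frac{\sigma}{2m-1}.$$

Thus the conclusion of [10] holds for this equation, and every gain in smoothness has an exact price in integrability.

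When only the forcing is random, our results for growth $\exp(|y|^a)$ take the following form.

| Setting | Smoothness into $L^q(\Omega;U)$, $1\le q\le s$, guaranteed by $\mathbf b\in L^s(\Omega;U^*)$ |
|---|---|
| $d=2$, $0<a\le 2/3$ | $C^\infty$ |
| $d=2$, $2/3<a<2$ | $C^m$ exactly for $m\le1+s/(\theta q)$ |
| $d=2$, $a\ge2$; or $d\ge3$, $a>0$ | $C^1$, with no modulus of continuity for $S'$ |

The threshold $2/3$ lies well below Trudinger's exponent $2$, and every individual scenario is infinitely differentiable on both sides of it. Proposition 4.2 shows that the threshold does not depend on our regular growth hypothesis. The counterexamples use a control profile in $L^1(D)\cap U^*$ that may be unbounded, as the framework of [10] permits.

Section 1 collects notation and tools. Section 2 proves the upper bounds, and Section 3 applies them to (1). Section 4 contains the examples that establish sharpness.

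## 1. Notation, Definitions and Assumptions

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is a complete probability space, $D\subset\mathbb R^d$ is a bounded Lipschitz domain, and $Z$ is a separable reflexive Banach space. We write $\langle\cdot,\cdot\rangle$ for the pairing of $U^*$ with $U=H^1(D)$. For $h\in U^*$, the relation $h\ge0$ means that $\langle h,\varphi\rangle\ge0$ whenever $\varphi\ge0$. Truncation at height $j$ is denoted by $\pi_j(y)=\max\{-j,\min\{j,y\}\}$.

A map is of class $C^m$, for real $m\ge1$, if it has $\lfloor m\rfloor$ continuous Fréchet derivatives and, when $m\notin\mathbb N$, the last one is locally Hölder continuous with exponent $m-\lfloor m\rfloor$. For a function $g$ on a compact interval, $[g]_m$ denotes $\sup|g^{(m)}|$ if $m\in\mathbb N$, and the corresponding Hölder seminorm of $g^{(\lfloor m\rfloor)}$ otherwise.

The constants $K$, and those implicit in $\lesssim$ and $\asymp$, may depend on $D$, $n$, the exponents and the order of differentiation. They never depend on $\omega$ or on a sequence index.

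### 1.1. Background

**Theorem 1.1.** (Trudinger's inequality [14], see also [1, Ch. 8]) *If $d=2$, there are $\alpha,K>0$ such that $\int_De^{\alpha v^2}\,dx\le K$ whenever $\|v\|_U\le1$.*

Expanding the exponential gives

$$\|v\|_{L^p(D)}\lesssim\sqrt p\,\|v\|_U\quad\text{uniformly in }1\le p<\infty.\tag{4}$$

It also follows that, for $a<2$ and any $K$, the functions $\exp(K|u|^a)$ are bounded in each $L^p(D)$, $p<\infty$, when $u$ ranges over a bounded subset of $U$.

We use the following case of Filippov's theorem [2, Thm. 8.2.10]. Suppose that $e:\Omega\times U\to U^*$ is a Carathéodory function, that $f:\Omega\to U^*$ is measurable, and that $e(\omega,u)=f(\omega)$ is solvable for almost all $\omega$. Then this equation has a measurable solution.

The next lemma passes from scenarios to Bochner spaces.

**Lemma 1.1.** *Let $1\le q<\infty$ and $k\in\mathbb N$. Let $F:Z\times\Omega\to U$ be measurable in $\omega$ and of class $C^k$ in $z$. Suppose that, on each ball of $Z$, the norms of $F$ and of its first $k$ derivatives have a common majorant in $L^q(\Omega)$. Then $z\mapsto F(z,\cdot)$ is of class $C^k$ into $L^q(\Omega;U)$, and its derivatives are the pointwise ones.*

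*Proof.* Directional derivatives are measurable as limits of difference quotients. Operator norms are measurable because $Z$ is separable. For each derivative of order less than $k$, the first-order Taylor remainder divided by the norm of the increment tends to zero for each $\omega$. It is bounded by twice the majorant. Dominated convergence gives differentiability, and in the same way continuity of the $k$th derivative. □

Our lower bounds rest on the difference between a tangent slope and a secant slope,

$$\Delta_g(\tau):=g'(0)-\frac{g(\tau)-g(0)}\tau .$$

**Lemma 1.2.** *Let $m>1$, $g\in C^m([0,\ell])$ and $|g'|\le Y$. For $0<\tau\le\ell$,*

$$|\Delta_g(\tau)|\lesssim Y\tau/\ell+[g]_m\,\ell^{m-1},$$

*with a constant depending only on $m$.*

*Proof.* Let $Q$ be the Taylor polynomial of $g'$ at $0$ of degree $\lceil m\rceil-2$. Then $e:=\sup|g'-Q|\le[g]_m\ell^{m-1}$. Equivalence of norms on polynomials and scaling give $\sup|Q'|\lesssim(Y+e)/\ell$. Hence

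$$|\Delta_g(\tau)|\le\sup_{[0,\tau]}|g'-g'(0)|\lesssim e+(Y+e)\tau/\ell.\qquad\square$$

### 1.2. Measures of Risk

For $\beta\in(0,1)$ and $X\in L^1(\Omega)$, the average value-at-risk and its epi-regularization [9], [10, Sect. 1.3] are

$$\mathrm{AVaR}_\beta[X]=\inf_{y\in\mathbb R}\Big\{y+\frac{\mathbb E[(X-y)_+]}{1-\beta}\Big\},\qquad \mathrm{AVaR}^\varepsilon_\beta[X]=\inf_{y\in\mathbb R}\big\{y+\mathbb E[v_\varepsilon(X-y)]\big\}.$$

Here $v_\varepsilon(0)=0$, and $v_\varepsilon'(x)$ is the projection of $1+x/\varepsilon$ onto $[0,1/(1-\beta)]$.

**Lemma 1.3.** *Let $X\in L^1(\Omega)$ vanish with probability $p_0>\beta$ and satisfy $X\ge1$ elsewhere. Let $0<\varepsilon\le1-\beta$. Then $\mathrm{AVaR}_\beta[X]$ and $\mathrm{AVaR}_\beta^\varepsilon[X]$ differ from $\mathbb E[X]/(1-\beta)$ by constants depending only on $\beta,\varepsilon,p_0$.*

*Proof.* The first infimum is attained at $y=0$. For the second, choose $y\in[0,\varepsilon)$ with $p_0v_\varepsilon'(-y)=(p_0-\beta)/(1-\beta)$. Where $X\ge1$, we have $X-y\ge\beta\ge\varepsilon\beta/(1-\beta)$. On this range $v_\varepsilon$ is affine with slope $1/(1-\beta)$. Thus $\mathbb E[v_\varepsilon'(X-y)]=1$, so $y$ is a minimizer. Substituting it gives the claim. □

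## 2. Analysis of the Control-to-State Mapping

We first prove continuous differentiability without growth conditions, and then estimate the higher derivatives in two dimensions.

### 2.1. Assumptions

**Assumption 2.1** (Problem Data).

1. The function $n\in C^1(\mathbb R)$ is nondecreasing, and $n(0)=0$.
2. The coefficients $\kappa,c$ are jointly measurable and bounded in $x$ for each $\omega$. There are random variables $C>0$ and $\chi\ge1$ with $\kappa\ge C$ and $C\le c\le\chi C$.
3. Each $\mathbf B(\omega)\in\mathcal L(Z,U^*)$ is compact.
4. There are $s\in[1,\infty)$, $r\in[s,\infty]$ and $t\in[1,\infty]$ with $1/s+1/t\le1$ such that
$$\mathbf b\in L^s(\Omega;U^*),\qquad \mathbf B\in L^r(\Omega;\mathcal L(Z,U^*)),\qquad C^{-1}\in L^t(\Omega).$$

With $\sigma$ and $\rho$ as in the introduction, we have $1\le\sigma\le\rho\le\infty$ and $\sigma<\infty$. Hölder's inequality gives

$$\|\mathbf b\|/C\in L^\sigma(\Omega),\qquad\|\mathbf B\|/C\in L^\rho(\Omega).\tag{5}$$

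**Assumption 2.2** (Growth of Order at Most $a$). *The function $n$ is as in Assumption 2.1(1) and is smooth. With $a>0$, for every $k\ge2$,*

$$|n^{(k)}(y)|\le K_k(1+|y|)^{(a-1)(k-1)}\,(1+n'(y))\qquad\forall\,y\in\mathbb R.\tag{6}$$

Integrating the case $k=2$ yields

$$\log(1+n'(y))\lesssim(1+|y|)^a.\tag{7}$$

The last assumption is used only for lower bounds.

**Assumption 2.3** (Growth of Order Exactly $a$). *Assumption 2.2 holds, $n$ is convex on $[0,\infty)$, and $n''(y)\gtrsim y^{a-1}n'(y)>0$ for all large $y$.*

### 2.2. Application of the Assumptions to Particular Nonlinearities

Every nondecreasing polynomial vanishing at zero satisfies Assumption 2.2 for every $a>0$.

The function $n(y)=\sinh y-y$ satisfies Assumption 2.3 with $a=1$. Indeed, $1+n'=\cosh$, and $n''\ge n'$ on $[0,\infty)$.

For any $a>0$, Assumption 2.3 holds for

$$n(y)=\int_0^y\exp\big((1+\xi^2)^{a/2}\big)\,d\xi .$$

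Here $n''/n'=ay(1+y^2)^{a/2-1}$. Moreover, $n^{(k)}/n'$ is a sum of products of at most $k-1$ derivatives of $(1+y^2)^{a/2}$, of total order $k-1$. This gives (6).

### 2.3. Properties of the Control-to-State Map

Fix $\omega$ and let $\langle\mathbf Au,\varphi\rangle=\int_D(\kappa\nabla u\cdot\nabla\varphi+cu\varphi)\,dx$. We call $u\in U$ a solution with right-hand side $f\in U^*$ if $n(u)\in L^1(D)$ and

$$\langle\mathbf Au,\varphi\rangle+\int_Dc\,n(u)\varphi\,dx=\langle f,\varphi\rangle\qquad\forall\,\varphi\in U\cap L^\infty(D).\tag{8}$$

As in [5], we pose the linearized equation in a weighted space. For measurable $W:D\to[0,\infty)$, set

$$V_W=\Big\{v\in U:\int_DWv^2\,dx<\infty\Big\},\qquad E_W(v,\varphi)=\langle\mathbf Av,\varphi\rangle+\int_DWv\varphi\,dx.$$

Then $(V_W,E_W)$ is a Hilbert space. Its bounded elements are dense, because $\pi_j(v)\to v$ in $V_W$.

For $h\in U^*$, define $T_Wh\in V_W$ by $E_W(T_Wh,\varphi)=\langle h,\varphi\rangle$ for all $\varphi\in V_W$. The operator $T_W:U^*\to U$ is symmetric and has norm at most $1/C$. Testing with the negative part shows that $h\ge0$ implies $T_Wh\ge0$. Finally, we write

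$$W[u,\tilde u]:=c\int_0^1n'(u+\xi(\tilde u-u))\,d\xi .$$

In the next result, existence follows from the classical truncation argument, cf. [4], and measurability from the method of [10].

**Proposition 2.1.** *Let Assumption 2.1 hold. For every $f\in U^*$, equation (8) has a unique solution $G(f)=G_\omega(f)$, and*

$$G(\tilde f)-G(f)=T_{W[G(f),G(\tilde f)]}(\tilde f-f).\tag{9}$$

*In particular, $G$ has Lipschitz constant $1/C$, and $G(0)=0$. If $f:\Omega\to U^*$ is measurable, then so is $\omega\mapsto G_\omega(f(\omega))$.*

*Proof.* Let $u,\tilde u$ be solutions for $f,\tilde f$. Put $w=\tilde u-u$ and $W=W[u,\tilde u]$. Subtracting the equations gives $E_W(w,\varphi)=\langle\tilde f-f,\varphi\rangle$ for bounded $\varphi\in U$. Taking $\varphi=\pi_j(w)$ and using monotone convergence shows that $w\in V_W$. By density, $w=T_W(\tilde f-f)$. This proves uniqueness and (9).

For existence, let $n_j=\pi_j\circ n$. The operator $u\mapsto\mathbf Au+c\,n_j(u)$ is continuous and strongly monotone from $U$ to $U^*$. By the Browder–Minty theorem, it takes the value $f$ at a unique $u_j$. Testing with $u_j$ bounds both $\|u_j\|_U$ and $\int_Dn_j(u_j)u_j\,dx$. For measurable $E\subset D$ and $H>0$,

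$$\int_E|n_j(u_j)|\,dx\le|E|\max_{|y|\le H}|n(y)|+\frac1H\int_Dn_j(u_j)u_j\,dx .$$

Hence $(n_j(u_j))$ is uniformly integrable. Along a subsequence, $u_j\rightharpoonup u$ in $U$ and $u_j\to u$ almost everywhere. By Vitali's theorem, $u$ solves (8). By uniqueness, the whole sequence converges weakly.

For measurable $f$, each $u_j$ is measurable by Filippov's theorem. The limit is therefore weakly measurable, and hence measurable because $U$ is separable. □

We may now define $S(z)=G(\mathbf Bz+\mathbf b)$. The following lemma replaces differentiability of the superposition operator.

**Lemma 2.1.** *Let Assumption 2.1 hold and fix $\omega$. If $u_j\to u$ and $\tilde u_j\to u$ in $U$, then $T_{W[u_j,\tilde u_j]}h\to T_{cn'(u)}h$ in $U$ for every $h\in U^*$.*

*Proof.* Write $W_j=W[u_j,\tilde u_j]$, $W=cn'(u)$ and $v_j=T_{W_j}h$. Both $\|v_j\|_U$ and $\int_D W_jv_j^2\,dx$ are bounded. From any subsequence we can extract another along which $v_j\rightharpoonup v$ in $U$ and $(u_j,\tilde u_j,v_j)\to(u,u,v)$ almost everywhere. Then $W_j\to W$ almost everywhere, and $v\in V_W$ by Fatou's lemma.

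Fix a bounded $\varphi\in V_W$, a number $H>0$, and $\eta\in C_c^1(\mathbb R)$ with $0\le\eta\le1$ and $\eta(0)=1$. Set

$$\varphi_j=\varphi\,\eta(u_j/H)\,\eta(\tilde u_j/H),\qquad\varphi^H=\varphi\,\eta(u/H)^2.$$

The product and chain rules give $\varphi_j\to\varphi^H$ in $U$. The functions $W_j\varphi_j$ are uniformly bounded and converge almost everywhere to $W\varphi^H$. In particular, $\varphi_j\in V_{W_j}$. Passing to the limit in $E_{W_j}(v_j,\varphi_j)=\langle h,\varphi_j\rangle$ gives $E_W(v,\varphi^H)=\langle h,\varphi^H\rangle$.

As $H\to\infty$, we have $\varphi^H\to\varphi$ in $V_W$. Indeed, the term of $\nabla\varphi^H$ containing $\eta'$ is $O(1/H)$ in $L^2(D)$, and the other terms converge by domination. By density, $v=T_Wh$.

Finally, Fatou's lemma yields

$$\limsup_j\langle\mathbf Av_j,v_j\rangle\le\langle h,v\rangle-\int_DWv^2\,dx=\langle\mathbf Av,v\rangle,$$

so the convergence is strong. □

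**Theorem 2.1.** *Let Assumption 2.1 hold, in any dimension. Then $S:Z\to L^\sigma(\Omega;U)$ is continuously Fréchet differentiable, with $S'(z)=T_{cn'(S(z))}\mathbf B$. If $z_j\rightharpoonup z$, then $S(z_j)\to S(z)$ and $S'(z_j)\to S'(z)$ in norm.*

*Proof.* Fix $\omega$ and let $z_j\rightharpoonup z$. Since $\mathbf B$ is compact, the corresponding states satisfy $u_j\to u$ in $U$. Bounded, strongly convergent operators converge uniformly on compact sets. By Lemma 2.1, both $T_{W[u,u_j]}\mathbf B$ and $T_{W[u_j,u_j]}\mathbf B$ therefore converge to $T_{cn'(u)}\mathbf B$ in operator norm. Together with (9), this proves all assertions for fixed $\omega$.

Moreover, $\|S(z)(\omega)\|_U\le(\|\mathbf b\|+\|\mathbf B\|\|z\|)/C$, and the pointwise derivative has norm at most $\|\mathbf B\|/C$. The theorem now follows from (5), Lemma 1.1 and dominated convergence. □

### 2.4. Higher Derivatives in Two Dimensions

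In this subsection, $d=2$ and Assumptions 2.1 and 2.2 hold with $0<a<2$. By (6) and (7), every derivative of $n$ is bounded by a function of the form $K\exp(K|y|^a)$. Taylor's formula and Theorem 1.1 then show that $u\mapsto c\,n(u)$ is smooth from $U$ into $U^*$. Thus (8) is an equation in $U^*$, and $G_\omega$ is smooth by the implicit function theorem.

To obtain sharp bounds, we measure all derivatives in the norm defined by the linearized equation,

$$\|v\|_u^2:=\frac{E_{cn'(u)}(v,v)}C\ \ge\ \int_D\big(|\nabla v|^2+\mu v^2\big)\,dx,\qquad\mu:=\frac cC\,(1+n'(u))\ge1.$$

The use of such a local norm is borrowed from the theory of self-concordant functions [13], [3]. For $M\ge\chi$, define

$$R:=\begin{cases}(1+\log\chi)^{1/2}&\text{if }a\le2/3,\\ M^\theta&\text{if }a>2/3.\end{cases}\tag{10}$$

**Lemma 2.2.** *Let $M\ge\max\{\chi,\|u\|_U\}$ and $k\ge2$. Then*

$$\int_D\frac cC\,|n^{(k)}(u)|\,|v|^{k+1}\,dx\lesssim R^{k-1}\|v\|_u^{k+1}\qquad\forall\,v\in U.$$

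*Proof.* Assume $\|v\|_u=1$, so that $\|v\|_U\le1$ and $\int_D\mu v^2\,dx\le1$. Put $w=1+|u|$. By (6), it suffices to bound the integral of

$$\mu v^2\,(w^{a-1}|v|)^{k-1}.\tag{11}$$

By (7), there is $K_0\ge1$ such that $\mu\,w^{(a-1)(k-1)}\le e^L$, where $L:=\log\chi+K_0w^a$. We split $D$ into two sets.

On the set where $L\le\frac\alpha4(v^2+u^2/M^2)$, the function (11) is at most

$$e^{\alpha v^2/4}\,e^{\alpha u^2/(4M^2)}\,|v|^{k+1}.$$

Its integral is bounded by a constant, by Hölder's inequality with exponents $4,4,2$, Theorem 1.1 and (4).

On the complementary set we have $v^2\lesssim L$ and $w^2\lesssim M^2L$. The first inequality gives

$$w^{a-1}|v|\lesssim w^{a-1}(\log\chi)^{1/2}+w^{(3a-2)/2}.\tag{12}$$

If $a\le2/3$, both powers of $w$ are at most one, so (12) is $\lesssim R$.

If $a>2/3$, the second inequality gives $w^2\lesssim M^2\log M+M^2w^a$, and hence $w\lesssim M^{2/(2-a)}$. The last term in (12) is then $\lesssim M^\theta$. The other term is

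$$\lesssim M^{2(a-1)_+/(2-a)}(\log M)^{1/2}\lesssim M^\theta,$$

because $2(a-1)_+<3a-2$.

In both cases, (11) is $\lesssim R^{k-1}\mu v^2$ on the complementary set. Since $R\ge1$, the lemma follows. □

**Proposition 2.2.** *Let $k\ge1$ and $M\ge\chi+\|f\|_{U^*}/C$. Then $\|G^{(k)}(f)\|\lesssim C^{-k}R^{k-1}$.*

*Proof.* Let $u=G(f)$, and let $h_1,\dots,h_k\in U^*$ have norm at most $C$. For a nonempty $I\subset\{1,\dots,k\}$, let $u_I$ be the derivative of $G$ at $f$ in the directions $(h_i)_{i\in I}$. We prove by induction that $\|u_I\|_u\lesssim R^{|I|-1}$.

For $I=\{i\}$ we have $\|u_I\|_u^2=\langle h_i,u_I\rangle/C\le\|u_I\|_u$. For $|I|\ge2$, differentiating (8) gives

$$E_{cn'(u)}(u_I,\varphi)=-\sum\int_Dc\,n^{(l)}(u)\,u_{I_1}\cdots u_{I_l}\,\varphi\,dx,\tag{13}$$

where the sum runs over the partitions of $I$ into $l\ge2$ blocks. Take $\varphi=u_I$ and divide by $C$. Apply Hölder's inequality for the measure $(c/C)|n^{(l)}(u)|\,dx$, and then Lemma 2.2 to each of the $l+1$ factors. By the induction hypothesis, each term is

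$$\lesssim R^{l-1}R^{|I|-l}\|u_I\|_u=R^{|I|-1}\|u_I\|_u .$$

This closes the induction. □

**Theorem 2.2.** *Let $d=2$, let Assumptions 2.1 and 2.2 hold with $0<a<2$, and let $\chi\in L^\sigma(\Omega)$. Suppose that $q\in[1,\sigma]$ and $m\ge1$ satisfy (3). If $a\le2/3$ and (3) is an equality, suppose also that $\chi\in L^\infty(\Omega)$. Then $S:Z\to L^q(\Omega;U)$ is of class $C^m$.*

*Proof.* Consider the ball $\|z\|\le z_0$, and set

$$M=\chi+(\|\mathbf b\|+z_0\|\mathbf B\|)/C\in L^\sigma(\Omega),\qquad Y=1+\|\mathbf B\|/C\in L^\rho(\Omega).$$

By Proposition 2.2, the $k$th pointwise derivative of $S$ has norm $\lesssim Y^kR^{k-1}$ on this ball.

Hölder's inequality and (3) give $Y^mR^{m-1}\in L^q(\Omega)$. When $a\le2/3$, we use here that $R$ has all finite moments, and that it is bounded in the case of equality. Since $Y,R\ge1$, Lemma 1.1 applies with $k=\lfloor m\rfloor$.

If $m>k$, the $k$th pointwise derivatives at $z$ and $\tilde z$ differ in norm by

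$$\lesssim\min\{Y^kR^{k-1},\,Y^{k+1}R^k\|z-\tilde z\|\}\le Y^mR^{m-1}\|z-\tilde z\|^{m-k}.$$

Taking $L^q$ norms proves the Hölder estimate. □

**Remark 2.1.** In the exponential example of [10, Sect. 4.2], all data are bounded and $C$ is bounded away from zero. We may take $r=t=\infty$ and $s$ arbitrarily large. For that example, $S$ is therefore of class $C^\infty$ into $L^q(\Omega;U)$ for every $q<\infty$.

## 3. Analysis of the Optimal Control Problem

Theorem 2.1 extends the existence and optimality theory of [10, Sect. 3] to all nonlinearities in Assumption 2.1. The argument is the one used there.

**Assumption 3.1** (Objective Function). *Let $1\le p<\infty$.*

1. The operator $[\mathcal J(u)](\omega)=J(u(\omega),\omega)$ is continuously differentiable from $L^\sigma(\Omega;U)$ into $L^p(\Omega)$, with derivative given pointwise by $J_u$.
2. The functionals $\mathcal R:L^p(\Omega)\to\mathbb R$ and $\wp:Z\to\mathbb R$ are convex and continuous.
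3. The set $Z_{\rm ad}$ is nonempty, closed and convex. Either it is bounded or the objective in (1) is coercive.

**Proposition 3.1.** *Under Assumptions 2.1 and 3.1, problem (1) has a solution. Let $z^\star$ be any solution, $u^\star=S(z^\star)$ and $\lambda^\star=T_{cn'(u^\star)}J_u(u^\star,\cdot)$. Then there is $\vartheta^\star\in\partial\mathcal R(\mathcal J(u^\star))$ such that*

$$\mathbb E\big[\vartheta^\star\langle\mathbf B(z-z^\star),\lambda^\star\rangle\big]+\wp'(z^\star;z-z^\star)\ge0\qquad\forall\,z\in Z_{\rm ad}.$$

*Proof.* By Theorem 2.1, $F=\mathcal J\circ S$ maps weakly convergent sequences to convergent ones. The direct method gives existence.

Since $\mathcal R$ is locally Lipschitz, the convex function

$$z\mapsto\mathcal R[F(z^\star)+F'(z^\star)(z-z^\star)]+\wp(z)$$

has the same directional derivatives at $z^\star$ as the objective. Hence $z^\star$ minimizes it over $Z_{\rm ad}$. The convex sum and chain rules provide $\vartheta^\star$. Symmetry of $T_W$ gives $F'(z^\star)\zeta=\langle\mathbf B\zeta,\lambda^\star\rangle$. □

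We call $J$ a *bounded affine cost* if $J(u,\omega)=J_0(\omega)+\langle J_1(\omega),u\rangle$ with $J_0\in L^\infty(\Omega)$ and $J_1\in L^\infty(\Omega;U^*)$.

**Proposition 3.2.** *Let the hypotheses of Theorem 2.2 hold with $q=1$, and let $J$ be a bounded affine cost. Then $z\mapsto\mathbb E[\mathcal J(S(z))]$ is of class $C^m$.*

*Proof.* The functional $\mathbb E\circ\mathcal J$ is affine and continuous on $L^1(\Omega;U)$. □

## 4. Examples

We now show that these results are sharp. Without loss of generality, $0\in D$. In this section, $\mathbf A$, $G$, $E_W$ and $T_W$ refer to the coefficients $\kappa=c=1$.

The building block is a state that equals a large constant $H$ on a small ball. The radius is chosen so that the integral of $n'(H)$ over the ball is comparable to the capacity $\Gamma_H$ of the ball. Diffusion and reaction then balance in the linearized equation, and a small change of the control upsets this balance. In the plane, the profile is a variant of Moser's functions [12]. Set

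$$\Gamma_H:=\begin{cases}H^{-a}&\text{if }d=2,\\ n'(H)^{-(d-2)/2}&\text{if }d\ge3,\end{cases}\qquad R_H:=H^{a-1}\,\Gamma_H^{-1/2}.$$

**Lemma 4.1.** *Let $d\ge2$ and let Assumption 2.3 hold. There is $H_0$ such that, for each $H\ge H_0$, there are a ball $P_H\subset D$ and a function $\psi_H\in U$, with $0\le\psi_H\le1$ and $\psi_H=1$ on $P_H$, for which the following holds. With*

$$u_H=H\psi_H,\qquad f_H=\mathbf Au_H+n(u_H),\qquad h_H=\Gamma_H^{-1/2}n'(H)\mathbb 1_{P_H},$$

*we have $G(f_H)=u_H$ and, uniformly in $H$,*

$$n'(H)|P_H|\asymp\Gamma_H,\quad E_{n'(u_H)}(\psi_H,\psi_H)\lesssim\Gamma_H,\quad\|h_H\|_{U^*}\lesssim1,\quad\|f_H\|_{U^*}\lesssim H\Gamma_H^{1/2},\tag{14}$$

$$\inf_{y\ge H}n''(y)\gtrsim H^{a-1}n'(H).\tag{15}$$

*Proof.* The logarithmic derivative of $y^{a-1}n'(y)$ is $(a-1)/y+n''(y)/n'(y)$, which is positive for large $y$. With Assumption 2.3, this gives (15). The same assumption gives $n'(y)\to\infty$.

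Let $N_H=n'(u_H)\mathbb 1_{\{u_H>0\}}$. It suffices to prove the first two estimates in (14), together with

$$\|N_H\|_{U^*}\lesssim\Gamma_H^{1/2}.\tag{16}$$

Indeed, the $U^*$ norm is monotone on nonnegative functions. We have $0\le h_H\le\Gamma_H^{-1/2}N_H$, and convexity gives $0\le n(u_H)\le HN_H$.

*The case $d\ge3$.* Let $\delta=n'(H)^{-1/2}$, $P_H=\{|x|<\delta\}$ and $\psi_H=\min\{1,(2-|x|/\delta)_+\}$. Then $\Gamma_H=\delta^{d-2}$, and the first two estimates follow by scaling. The Sobolev inequality gives

$$\|N_H\|_{U^*}\lesssim\|N_H\|_{L^{2d/(d+2)}}\lesssim\delta^{(d-2)/2}.$$

*The case $d=2$.* Put $L=H^a$. On $[H/2,H]$ we have $(\log n')'\gtrsim H^{a-1}$, and $n'$ is nondecreasing on $[0,H]$. Hence there is $\gamma>0$, independent of $H$, such that

$$n'(y)\le n'(H)\,e^{-\gamma L(1-y/H)}\quad(0\le y\le H),\qquad e^{\gamma L}\le n'(H)\le e^{KL}.$$

The last inequality is (7). Define

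$$\delta=(Ln'(H))^{-1/2},\qquad P_H=\{|x|<\delta\},\qquad\psi_H(x)=\Big(1-\frac4{\gamma L}\log_+\frac{|x|}\delta\Big)_+ .$$

Then $n'(H)|P_H|=\pi/L$. The support of $\psi_H$ has radius $\delta e^{\gamma L/4}\le e^{-\gamma L/4}$, so it lies in $D$ for large $H$. Moreover,

$$\|\psi_H\|_U^2\le\frac{8\pi}{\gamma L}+\pi e^{-\gamma L/2}\lesssim\frac1L .$$

For $|x|>\delta$ we have $N_H\le n'(H)(\delta/|x|)^4$. Therefore $\|N_H\|_{L^1}\le2\pi/L$, which completes the second estimate in (14). Finally, (4) with $p=L$ and interpolation give

$$\|N_H\|_{U^*}\lesssim\sqrt L\,\|N_H\|_{L^1}^{1-1/L}\|N_H\|_{L^\infty}^{1/L}\lesssim L^{-1/2}.\qquad\square$$

The next lemma shows that the derivative of $G$ changes by a fixed amount within distance $O(1/R_H)$ of $f_H$. It also gives this change a sign, which prevents cancellation between scenarios.

**Lemma 4.2.** *Let $d\ge2$ and let Assumption 2.3 hold. Let $f,h\in U^*$ satisfy $G(f)\ge0$ and $h\ge0$, and set $g(\tau)=\langle h,G(f+\tau h)\rangle$. Then $g\in C^1(\mathbb R)$, $0\le g'\le\|h\|_{U^*}^2$, and $\Delta_g(\tau)\ge0$ for all $\tau>0$. If moreover $f=f_H$ and $h\ge\nu h_H$, with $H\ge H_0$ and $0<\nu\le1$, then*

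$$\Delta_g(1/R_H)\gtrsim\nu^3,$$

*with a constant independent of $H$, $h$ and $\nu$.*

*Proof.* The statements about $g'$ follow from Theorem 2.1. Fix $\tau>0$ and set

$$u=G(f),\quad\tilde u=G(f+\tau h),\quad W=n'(u),\quad\bar W=W[u,\tilde u],\quad v=T_Wh,\quad\bar v=T_{\bar W}h.$$

By (9), $\tilde u-u=\tau\bar v\ge0$. Convexity of $n$ on $[0,\infty)$ gives $\bar W\ge W$, so $\bar v\in V_W$. We have $\Delta_g(\tau)=\langle h,v-\bar v\rangle$, and

$$E_W(v,v)=\langle h,v\rangle,\qquad E_W(v,\bar v)=\langle h,\bar v\rangle=E_{\bar W}(\bar v,\bar v).$$

Combining these relations yields the identity

$$\Delta_g(\tau)=E_W(v-\bar v,v-\bar v)+\int_D(\bar W-W)\,\bar v^2\,dx.\tag{17}$$

Both terms are nonnegative.

Now let $f=f_H$, $h\ge\nu h_H$ and $\tau=1/R_H$. Positivity of $T_W$, the Cauchy–Schwarz inequality for $E_W$, and (14) give

$$\langle h_H,v\rangle\ge\nu\langle h_H,T_Wh_H\rangle\ge\nu\,\frac{\langle h_H,\psi_H\rangle^2}{E_W(\psi_H,\psi_H)}\ge2\gamma_1\nu$$

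for a constant $\gamma_1>0$.

If $\langle h_H,\bar v\rangle\le\gamma_1\nu$, then $\|v-\bar v\|_U\gtrsim\nu$. The first term in (17) is then $\gtrsim\nu^2\ge\nu^3$.

Otherwise, by (14), the mean of $\bar v$ over $P_H$ is $\gtrsim\nu\Gamma_H^{-1/2}$. On $P_H$ we have $u=H$, so (15) gives $\bar W-W\gtrsim\tau H^{a-1}n'(H)\bar v$. By Jensen's inequality, the second term in (17) is

$$\gtrsim\tau H^{a-1}n'(H)|P_H|\,\nu^3\Gamma_H^{-3/2}\asymp\tau R_H\nu^3=\nu^3.\qquad\square$$

### 4.1. The Critical Growth in Two Dimensions

For $d=2$, we have

$$\|f_H\|_{U^*}\lesssim H^{(2-a)/2},\qquad R_H=H^{(3a-2)/2}.\tag{18}$$

For $2/3<a<2$, the ratio of these exponents is $\theta$. This shows that Proposition 2.2 is sharp.

**Proposition 4.1.** *Let $d=2$, let Assumption 2.3 hold with $2/3<a<2$, and let $k\ge2$. Then*

$$\sup_{\|f\|_{U^*}\le M}\|G^{(k)}(f)\|\asymp M^{\theta(k-1)}\qquad\text{as }M\to\infty.$$

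*Proof.* The upper bound is Proposition 2.2. For the lower bound, apply Lemma 4.2 with $h=h_H$. Then apply Lemma 1.2 with $\tau=1/R_H$ and $\ell=K_1\tau$, where $K_1$ is a sufficiently large constant. This gives $\sup_{[0,\ell]}|g^{(k)}|\gtrsim R_H^{k-1}$.

Choose $H$ so that $H^{(2-a)/2}$ is a small fixed multiple of $M$. For large $M$, the segment from $f_H$ to $f_H+\ell h_H$ lies in the ball of radius $M$, and $R_H\asymp M^\theta$. □

The exponent $2/3$ also appears without convexity or regular growth.

**Proposition 4.2.** *Let $d=2$. Let $n\in C^2(\mathbb R)$ be nondecreasing with $n(0)=0$, and suppose that $|n''(y)|\le K\exp(K|y|^a)$ for some $a\in(0,2)$. Then $G''$ is bounded on $U^*$ if and only if $(\log(e+n'))^{3/2}$ is Lipschitz continuous on $\mathbb R$. In particular, boundedness of $G''$ forces $\log(e+n'(y))\lesssim1+|y|^{2/3}$.*

*Proof.* By Theorem 1.1 and Vitali's theorem, $u\mapsto n''(u)$ is continuous from $U$ into each $L^p(D)$, $p<\infty$. Hence $G\in C^2$, and (13) holds for $|I|=2$. With $L=\log(e+n')\ge1$, the Lipschitz condition is equivalent to

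$$|n''|\lesssim e^LL^{-1/2}.\tag{19}$$

Assume (19) and let $\|v\|_u=1$. Distinguishing whether or not $L(u)\le\alpha v^2/2$, we obtain

$$|n''(u)||v|^3\lesssim e^{\alpha v^2/2}|v|^3+(1+n'(u))v^2 .$$

The integral of the right-hand side is bounded by a constant. As in Proposition 2.2, $G''$ is bounded.

Conversely, assume that $G''$ is bounded. Fix a disk $\{|x|\le\delta_0\}\subset D$. Given $y\in\mathbb R$, let $L=L(y)$ and set

$$\delta=\delta_0(Le^L)^{-1/2},\quad P=\{|x|<\delta\},\quad h=\frac{\mathbb 1_P}{\sqrt L\,|P|},\quad W=n'(y\mathbb 1_P),\quad v=T_Wh\ge0.$$

By (4) with $p=L$, we have $\|v\|_U\le\|h\|_{U^*}\lesssim1$. The function

$$\psi=\min\Big\{1,\frac{\log_+(\delta_0/|x|)}{\log(\delta_0/\delta)}\Big\}$$

satisfies $E_W(\psi,\psi)\lesssim1/L$ and $\langle h,\psi\rangle=L^{-1/2}$. Hence $\langle h,v\rangle\gtrsim1$ by the Cauchy–Schwarz inequality. Jensen's inequality then gives

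$$\int_Pv^3\,dx\gtrsim|P|L^{3/2}\asymp e^{-L}L^{1/2}.$$

Choose Lipschitz functions $u_j$ with $|u_j|\le|y|$ and $u_j\to y\mathbb 1_P$ almost everywhere. Put $f_j=\mathbf Au_j+n(u_j)$. Since $n'(u_j)\to W$ in $L^2(D)$, we have $v_j:=T_{n'(u_j)}h\to v$ in $U$. By (13),

$$-\langle h,G''(f_j)(h,h)\rangle=\int_Dn''(u_j)v_j^3\,dx\ \longrightarrow\ n''(y)\int_Pv^3\,dx+n''(0)\int_{D\setminus P}v^3\,dx .$$

The left-hand side and the last term are bounded independently of $y$. This proves (19). □

### 4.2. Sharpness of the Moment Condition

Fix $\beta\in(0,1)$. From now on, $\mathcal R$ denotes any of $\mathbb E$, $\mathrm{AVaR}_\beta$, and $\mathrm{AVaR}^\varepsilon_\beta$ with $0<\varepsilon\le1-\beta$.

**Theorem 4.1.** *Let $d=2$, let Assumption 2.3 hold with $0<a<2$, and let $s,r,t$ be any exponents allowed in Assumption 2.1. There are a probability space, data satisfying Assumption 2.1 with $Z=\mathbb R$ and $\chi=1$, and a bounded affine cost $J$ such that the following holds for all $z_0>0$, $m\ge1$ and $q\in[1,\sigma]$.*

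1. *The map $S:[0,z_0]\to L^q(\Omega;U)$ is of class $C^m$ if and only if (3) holds.*
2. *The function $z\mapsto\mathcal R[\mathcal J(S(z))]$ is of class $C^m$ on $[0,z_0]$ if and only if (3) holds with $q=1$.*

*If $r=t=\infty$, then $\kappa=c=1$ and $\mathbf B$ is deterministic.*

*Proof.* *Construction.* Let $\Omega=\{0\}\cup\{j\in\mathbb N:j\ge j_0\}$. For $j\ge j_0$, set

$$M_j=2^{j!},\qquad p_j=\mathbb P(\{j\})=j^{-2}M_j^{-\sigma},\qquad H_j=\begin{cases}M_j^{2/(2-a)}&\text{if }a>2/3,\\H_0&\text{if }a\le2/3.\end{cases}$$

Choose $j_0$ so large that $H_j\ge H_0$ and $p_0:=1-\sum_{j\ge j_0} p_j>\beta$. In both cases, (18) gives $\|f_{H_j}\|_{U^*}\lesssim M_j$ and $R_{H_j}\asymp M_j^\theta$. The series

$$h=\sum_{j\ge j_0}j^{-2}h_{H_j}$$

converges in $U^*$ and in $L^1(D)$, by (14). In scenario $j\ge j_0$, take

$$\kappa=c=C=M_j^{-\sigma/t},\qquad\mathbf Bz=M_j^{\sigma/r}zh,\qquad\mathbf b=M_j^{-\sigma/t}f_{H_j},\qquad J(u,j)=1+\langle h,u\rangle .$$

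In scenario $0$, take $\kappa=c=C=1$, $\mathbf Bz=zh$, $\mathbf b=0$ and $J=0$. Since $\|\mathbf b(j)\|\lesssim M_j^{\sigma/s}$ and $\sum p_jM_j^\sigma<\infty$, Assumption 2.1 holds.

Dividing the state equation by $C$ shows that

$$S(z)(j)=G(f_{H_j}+zY_jh),\qquad Y_j:=M_j^{\sigma/\rho}.$$

Let $g_j(z)=\langle h,S(z)(j)\rangle$ and $\tau_j=1/(Y_jR_{H_j})$. Lemma 4.2 with $\nu=j^{-2}$ gives, after rescaling,

$$0\le g_j'\lesssim Y_j,\qquad\Delta_{g_j}(\tau)\ge0\quad\forall\,\tau>0,\qquad\Delta_{g_j}(\tau_j)\gtrsim j^{-6}Y_j.\tag{20}$$

For $z\ge0$ we have $g_j(z)\ge g_j(0)\ge0$. By Lemma 1.3, the function in assertion 2 therefore equals a positive multiple of

$$g:=\sum_{j\ge j_0}p_jg_j$$

plus a constant. Sufficiency in both assertions now follows from Theorem 2.2 and Proposition 3.2.

*Necessity in assertion 1.* From here on, constants may also depend on the instance and on $z_0$, and seminorms are taken over $[0,z_0]$. Suppose that (3) fails, so that

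$$e_q:=\sigma m/\rho+\theta(m-1)-\sigma/q>0.$$

Then $m>1$, because $q\le\rho$. Also $\sigma/\rho+\theta>0$, so $\tau_j\asymp M_j^{-\sigma/\rho-\theta}$ decays faster than any power of $j$. In particular, $\ell_j:=j^8\tau_j\le z_0$ for large $j$.

Lemma 1.2 and (20) give

$$j^{-6}Y_j\lesssim j^{-8}Y_j+[g_j]_m\,\ell_j^{m-1}.$$

For large $j$, it follows that

$$[g_j]_m\gtrsim j^{-8m}M_j^{\sigma m/\rho+\theta(m-1)}.$$

The functional $u\mapsto\langle h,u(j)\rangle$ has norm $p_j^{-1/q}\|h\|_{U^*}$ on $L^q(\Omega;U)$. If $S$ were of class $C^m$, we would thus have $[g_j]_m\lesssim j^2M_j^{\sigma/q}$. This gives $M_j^{e_q}\lesssim j^{8m+2}$, a contradiction.

*Necessity in assertion 2.* Suppose that $e_1>0$ and $g\in C^m([0,z_0])$. Consider the tail $\phi_j=\sum_{i\ge j}p_ig_i$. Since $\sigma/\rho\le\sigma$,

$$\sum_{i\ge j}p_iY_i\le M_j^{\sigma/\rho-\sigma}\sum_{i\ge j}i^{-2}\lesssim j\,p_jY_j .$$

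The series may therefore be differentiated once term by term. By (20),

$$|\phi_j'|\lesssim j\,p_jY_j,\qquad\Delta_{\phi_j}(\tau_j)\ge p_j\Delta_{g_j}(\tau_j)\gtrsim j^{-6}p_jY_j .$$

Each $g_i$ is smooth, so $\phi_j=g-\sum_{j_0\le i<j}p_ig_i$ is of class $C^m$. Lemma 1.2 with the same $\ell_j$ gives, for large $j$,

$$[\phi_j]_m\gtrsim j^{-8m-2}M_j^{e_1}.\tag{21}$$

On the other hand, $Y_i\le M_i$ and $\|f_{H_i}+zY_ih\|_{U^*}\lesssim M_i$ for $z\in[0,z_0]$. Proposition 2.2 thus gives $[g_i]_m\lesssim M_i^K$, with $K$ independent of $i$. Consequently,

$$[\phi_j]_m\lesssim[g]_m+M_{j-1}^K=[g]_m+M_j^{K/j}.$$

This contradicts (21). □

**Remark 4.1.** The restriction $q\le\sigma$ cannot be relaxed either. Choose $u_j\in U$ with $|u_j|\le1$ and $\|u_j\|_U=M_j$, and replace $f_{H_j}$ by $\mathbf Au_j+n(u_j)$ in the construction. Assumption 2.1 still holds, but $S(0)\notin L^q(\Omega;U)$ for every $q>\sigma$.

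### 4.3. Faster Growth and Higher Dimensions

In the remaining cases, no moment condition improves the order of smoothness in Theorem 2.1. These cases include the Poisson–Boltzmann equation in three dimensions.

**Theorem 4.2.** *Let Assumption 2.3 hold, with $d=2$ and $a\ge2$, or with $d\ge3$ and $a>0$. Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\varpi(0+)=0$. There is an instance with $Z=\mathbb R$, $\kappa=c=1$, deterministic $\mathbf B$, forcing $\mathbf b\in L^\infty(\Omega;U^*)$ and a bounded affine cost for which $\Phi(z)=\mathcal R[\mathcal J(S(z))]$ is of class $C^1$ on $[0,\infty)$, but*

$$\limsup_{z\downarrow0}\frac{|\Phi'(z)-\Phi'(0)|}{\varpi(z)}=\limsup_{z\downarrow0}\frac{\|S'(z)-S'(0)\|_{L^1(\Omega;U)}}{\varpi(z)}=\infty .$$

*Proof.* In these cases $\|f_H\|_{U^*}$ stays bounded and $R_H\to\infty$ as $H\to\infty$. For $d=2$, this is (18). For $d\ge3$, it follows from (14) and $\log n'(H)\gtrsim H^a$.

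Choose $H_j\ge H_0$ so that $\tau_j=1/R_{H_j}$ satisfies $\tau_j\le1/j$ and $\varpi(\tau_j)\le j^{-9}$. Use the construction of Theorem 4.1 with these $H_j$, and with every $M_j$ replaced by $1$. Then $p_j=j^{-2}$, $Y_j=1$, and the forcing is bounded.

As before, $\Phi$ equals a positive multiple of $g=\sum_{j\ge j_0} p_jg_j$ plus a constant on $[0,\infty)$. We have $g\in C^1$ by Theorem 2.1. The estimates (20) remain valid and give $\Delta_g(\tau_j)\gtrsim j^{-8}$. By the mean value theorem, there is $z_j\in(0,\tau_j)$ with

$$g'(0)-g'(z_j)\gtrsim j^{-8}\ge j\,\varpi(z_j).$$

Since $|g'(z)-g'(0)|\le\|h\|_{U^*}\|S'(z)-S'(0)\|_{L^1(\Omega;U)}$, both assertions follow. □

## 5. Conclusion and Outlook

For equation (2) under Assumption 2.1, the first-order theory of Kouri and Surowiec needs no growth condition on the nonlinearity. Smoothness beyond first order does depend on growth. For regular growth $\exp(|y|^a)$ with $a<2$ in the plane, it is governed by (3), and the tails of the forcing begin to matter when $a$ exceeds $2/3$.

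For the planar Poisson–Boltzmann equation in which only the forcing is random, $s$ moments guarantee that the expected state is of class $C^{s+1}$, and nothing more. In three dimensions, even bounded forcing does not guarantee a Hölder continuous derivative. Epi-regularization of the average value-at-risk with $\varepsilon\le1-\beta$ does not restore the lost smoothness in our examples.

These are worst-case statements over compact control operators into $U^*$ and affine costs on $U$. Smoother control operators, or tracking costs in $L^2(D)$, may allow better exponents. We have not determined the sharp exponents for those smaller classes.

## References

[1] Adams, R. A., and Fournier, J. J. F. *Sobolev Spaces*, second ed. Academic Press, 2003.

[2] Aubin, J.-P., and Frankowska, H. *Set-Valued Analysis*. Birkhäuser, Boston, 1990.

[3] Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat. 4* (2010), 384–414.

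[4] Brezis, H., and Browder, F. E. Strongly nonlinear elliptic boundary value problems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 5* (1978), 587–603.

[5] Christof, C. Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities. arXiv:2406.03110 (2024).

[6] Hansen, M., and Schwab, C. Analytic regularity and nonlinear approximation of a class of parametric semilinear elliptic PDEs. *Math. Nachr. 286* (2013), 832–860.

[7] Harbrecht, H., Schmidlin, M., and Schwab, C. The Gevrey class implicit mapping theorem with application to UQ of semilinear elliptic PDEs. arXiv:2310.01256 (2023).

[8] Heitzinger, C., Leumüller, M., Pammer, G., and Rigger, S. Existence, uniqueness, and a comparison of nonintrusive methods for the stochastic nonlinear Poisson–Boltzmann equation. *SIAM/ASA J. Uncertain. Quantif. 6* (2018), 1019–1042.

[9] Kouri, D. P., and Surowiec, T. M. Epi-regularization of risk measures. *Math. Oper. Res. 45* (2020), 774–795.

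[10] Kouri, D. P., and Surowiec, T. M. Risk-averse optimal control of semilinear elliptic PDEs. *ESAIM Control Optim. Calc. Var. 26* (2020), 53.

[11] Milz, J., and Ulbrich, M. Sample size estimates for risk-neutral semilinear PDE-constrained optimization. arXiv:2207.14755 (2022).

[12] Moser, J. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J. 20* (1971), 1077–1092.

[13] Nesterov, Y., and Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[14] Trudinger, N. S. On imbeddings into Orlicz spaces and some applications. *J. Math. Mech. 17* (1967), 473–483.
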